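# Time-Invariant Methods for Stochastic Non-smooth Optimization: The $T^{-3/2}$ and $T^{-2}$ Limits on Locally Polyhedral Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic subgradient method with a constant step size has an $O(1/T)$ rate on locally polyhedral convex functions. This paper determines how far linear methods with time-invariant coefficients can improve that rate. The problems are unconstrained, of arbitrary dimension, and have bounded stochastic subgradients. Coefficients may be tuned to the problem constants and the target accuracy. Up to logarithmic factors, the optimal rate for the iterates is $T^{-3/2}$: no amount of memory gives more, and one running average attains it. When the minimizer is unique, the same algorithm attains $T^{-2}$ up to logarithmic factors. This second exponent is optimal, under every output rule, among finite-order methods that are stable on quadratics of small curvature and recover from every finite run of noise.

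## I. Introduction

A method with fixed coefficients needs no clock or restart schedule, so it can be left running indefinitely. In exchange, the same coefficients must both carry it to the solution and hold it there. This paper studies that tradeoff for the problem
$$\min_{w\in\mathbb R^N}F(w),$$
where $F$ is convex and is accessed through unbiased stochastic subgradients $\hat g_t$ of norm at most $G$. Let $F^*$ be the minimum and $K(w)$ the distance from $w$ to the set of minimizers. The function is *locally polyhedral* [1], or has *weak sharp minima* [2], if $F-F^*\ge LK$ for some $L>0$.

A *time-invariant method* queries the points
$$w_t=w_0-\sum_{k=1}^{t}h_k\,\hat g_{t-k}\tag{1}$$
for a fixed real sequence $(h_k)$. A constant step size corresponds to $h_k\equiv\alpha$. Heavy-ball and Nesterov momentum with constant parameters also have this form, as do linear methods with several constant-parameter momentum buffers.

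Suppose $F(w_0)-F^*\le LR$. The *transient time* is the round $T$ from which the expected distance to the minimizers stays at most $\delta$. Put
$$\kappa=G/L,\qquad Q=R/\delta .$$
Because $LK\le F-F^*\le GK$, a transient time of order $Q^{1/a}$ corresponds, for fixed $\kappa$, to the rate $T^{-a}$ in function value.

Supittayapornpong and Neely [1] prove that a constant step size has transient time $O(Q)$ for fixed $\kappa$, both for the iterates and for their staggered time averages. Their argument, like the later one in [4], is a drift analysis of the kind in [3]. Geometrically decreasing step sizes give linear convergence, deterministically [5]–[7] and with high probability [8], [9]. Those methods are faster than any considered here, but they are not time-invariant. Limits of time-invariant methods have been studied for smooth strongly convex functions [10]–[13]. We know of no earlier time-invariant method that improves the exponent of [1], and of no lower bound for all such methods on this class.

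This paper proves the following bounds on the transient time, for $\kappa,Q\ge8$.

| Method and output | Minimizers | Lower bound | Upper bound |
|---|---|---|---|
| Constant step, any output | one or many | $\Omega(\kappa^2Q)$ | $O(Q)$ for fixed $\kappa$ [1] |
| Time-invariant, iterates | arbitrary set | $\Omega(\kappa^2Q^{2/3})$ | $O(\kappa^2Q^{2/3}\log^{5/3}Q)$ |
| Time-invariant, any output | unique | $\Omega(\kappa^2Q^{1/2})$ | $O(\kappa^2Q^{1/2}\log Q)$ |

The second lower bound covers every sequence $(h_k)$. The third needs $Q\ge C\log^2\kappa$ and the regularity and recovery conditions of Section II, which our algorithm satisfies. Uniqueness of the minimizer makes no difference to the rate in [1], but it changes the best exponent attainable by the iterates.

The update rule we use is known. It is a reparametrization of quasi-hyperbolic momentum [14] and of generalized primal averaging [15]. The tunings and rates are new. Our basic energy function follows heavy-ball analyses such as [16], and correcting an energy by a cross term is standard for Langevin dynamics [17]. The last lower bound uses planar cycles, as in [13], and the square-root map from gain-margin theory [18], [12]. The exponent two has an analogue in the accuracy of second-order sliding modes [19].

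Section II gives the model, the algorithm and basic estimates. Section III treats arbitrary sets of minimizers, and Section IV treats a unique minimizer. Section V concludes.

## II. Preliminaries

Write $\mathbb E_t$ for expectation given $\hat g_0,\dots,\hat g_{t-1}$.

**Assumption 1.** The function $F:\mathbb R^N\to\mathbb R$ is convex and $G$-Lipschitz and attains its minimum. It satisfies $F-F^*\ge LK$ and $F(w_0)-F^*\le LR$.

**Assumption 2.** In every round, $\|\hat g_t\|\le G$ and $g_t:=\mathbb E_t\hat g_t\in\partial F(w_t)$. The noise law may depend on the round.

Let $\mathcal P$ be the class of these instances, over all dimensions $N$. Let $\mathcal U\subset\mathcal P$ consist of those with a unique minimizer. The coefficients $h_k$ may depend only on $G,L,R,\delta$.

An *output rule* computes an estimate $\hat w_t$ as a measurable function of $t,w_0,\hat g_0,\dots,\hat g_{t-1}$. Staggered time averages are an example.

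- The output has *transient time $T$* on a class if $\mathbb EK(\hat w_t)\le\delta$ for every instance and every $t\ge T$.
- The output *recovers* on a class if $\limsup_{t\to\infty}\mathbb E_{t_0}K(\hat w_t)\le\delta$ almost surely, for every instance and every $t_0$.
- The method is *regular* if $H(\zeta)=\sum_kh_k\zeta^k$ is rational and there are arbitrarily small $\gamma>0$ for which its iterates stay bounded on $\gamma w^2/2$, with exact gradients and $w_0=1$.

Rationality means that (1) is a recursion of finite order, with no bound on the order. Recovery means that a finite run of bad noise does no permanent harm.

Throughout, $\kappa,Q\ge8$. We normalize $F^*=0$ and $L=1$, so $G=\kappa$. The letters $c,C$ denote positive absolute constants that may change between uses. We write $\Delta X=X_{t+1}-X_t$ and often omit the index $t$.

### A. Time Average Feedback

The algorithm adds to the constant step a push away from a running average of the iterates.

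> **Algorithm 1.** Choose $\alpha>0$, $\theta\in(0,1]$ and $\nu\in(0,1/8]$. Set $\rho=\nu/\kappa^2$ and $x_0=w_0$. For $t=0,1,\dots$:
> $$w_{t+1}=w_t-\alpha\hat g_t+(1-\theta)\rho\,(w_t-x_t),$$
> $$x_{t+1}=x_t+\rho\,(w_t-x_t).$$

The choice $\theta=1$ gives the iteration of [1]. The difference $d=w-x$ obeys $d_{t+1}=(1-\theta\rho)d_t-\alpha\hat g_t$, so the algorithm has the form (1) with rational $H$.

On $\gamma w^2/2$, the pair $(x,d)$ evolves by the matrix
$$\begin{pmatrix}1&\rho\\-\alpha\gamma&1-\theta\rho-\alpha\gamma\end{pmatrix}.$$
At $\gamma=0$ its eigenvalues are $1$ and $1-\theta\rho$. Its characteristic polynomial takes the value $\rho\alpha\gamma$ at $1$. Hence both eigenvalues lie in $(0,1)$ for small $\gamma>0$, and Algorithm 1 is regular.

We always take $\alpha=\rho\theta^2R$. In analyzing Algorithm 1, we measure lengths and function values in units of $\theta^2R$. Subgradients are unchanged, and in these units
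$$\alpha=\rho,\qquad F(w_0)\le\theta^{-2}.$$
Put $\iota=\rho\kappa$. Then $\rho\le\iota\le\nu$ and $\iota^2=\rho\nu$.

### B. Basic Results

**Lemma 1.** Let $0<\lambda\le2$, $v_0=0$ and $v_{t+1}=(1-\lambda\rho)v_t-\rho\hat g_t$. Define $V_\lambda(v)=\|v\|^2/(2-2\lambda\rho)$. Then $\|v\|^2/2\le V_\lambda(v)\le\|v\|^2$, $\|\Delta v\|\le2\iota$, and
$$\mathbb E_t\Delta V_\lambda(v)\le\rho\left[-\lambda\|v\|^2-\langle g,v\rangle+\nu\right].$$

*Proof.* Induction gives $\|v\|\le\kappa/\lambda$, which bounds $\|\Delta v\|$. Expanding the square gives
$$\mathbb E_t\|v_{t+1}\|^2\le(1-\lambda\rho)^2\|v\|^2-2\rho(1-\lambda\rho)\langle g,v\rangle+\rho\nu .$$
Now use $\lambda\rho\le1/4$ and $1-(1-\lambda\rho)^2\ge2\lambda\rho(1-\lambda\rho)$. ∎

The point $z=x+d/\theta$ satisfies $\Delta z=-(\rho/\theta)\hat g$. Define the energy
$$\Phi=(2-\theta/2)F(x)+V_\theta(d)+\tfrac12\theta^2K(z)^2 .$$
Let $P^\circ=F(x)+\|d\|^2$. Since $\theta K(z)\le\theta F(x)+\|d\|$,
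$$P^\circ/2\le\Phi\le2P^\circ+(\theta P^\circ)^2.\tag{2}$$

**Lemma 2.** On $\mathcal P$, we have $|\Delta\Phi|\le C\iota(\sqrt\Phi+\iota)$ and
$$\mathbb E_t\Delta\Phi\le\rho\left[-\tfrac\theta2F(w)-\tfrac\theta2F(x)-\theta\|d\|^2+2\nu\right].\tag{3}$$

*Proof.* The first claim follows from $|\Delta F(x)|\le\iota\|d\|$, $\|\Delta d\|\le2\iota$ and $\theta|\Delta K(z)|\le\iota$.

Put $a=F(w)-F(x)$. Convexity gives $\Delta F(x)\le\rho a$ and $\langle g,d\rangle\ge a$. By Lemma 1,
$$\mathbb E_t\Delta V_\theta(d)\le\rho[-\theta\|d\|^2-a+\nu].$$
Let $z^*$ be the minimizer closest to $z$. Then $\theta(z-z^*)=\theta(w-z^*)+(1-\theta)d$. Bounding $K(z_{t+1})$ by $\|z_{t+1}-z^*\|$ gives
$$\tfrac12\theta^2\,\mathbb E_t\Delta\big(K(z)^2\big)\le\rho[-\theta F(w)-(1-\theta)a+\nu/2].$$
Adding the three contributions proves (3). ∎

### C. Concentration Bound

The next lemma shows that $\sqrt\Phi$ settles at the scale $s=\sqrt{\nu/\theta}$.

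**Lemma 3.** Let $Y=\sqrt{\Phi+s^2}$, and suppose $s$ is below a small absolute constant. On $\mathcal P$,
$$\mathbb Ee^{Y_t/s}\le C\quad\text{for all }t\ge\frac C{\theta\rho}\Big(\theta Y_0+\log\frac1{\theta s}\Big).$$

*Proof.* Put $\mu=\theta\rho$ and $m(y)=\min(y,1/\theta)$. Since $\iota=s\sqrt\mu\le Y$, Lemma 2 gives $|\Delta Y|\le|\Delta\Phi|/Y\le Cs\sqrt\mu$.

The map $u\mapsto\min(\theta u,\sqrt u)$ is $\theta$-Lipschitz, so (2) implies
$$4\theta P^\circ\ge\min(\theta\Phi,\sqrt\Phi)\ge\theta Ym(Y)-\nu .$$
By (3) and concavity of the square root,
$$\mathbb E_t\Delta Y\le\frac{\mathbb E_t\Delta\Phi}{2Y}\le-\frac\mu{16}m(Y)+2\mu s .$$

Define a deterministic barrier by $b_0=Y_0$ and $\Delta b=-\mu\,m(b)/32$. Let $X=(Y-b)/s$. Then $|\Delta X|\le C\sqrt\mu$ and $m(b)\le m(Y)+s(-X)_+$. A second-order expansion of the exponential gives, for an absolute $C_1$,
$$\mathbb E_te^{X_{t+1}}\le e^X\Big(1+\mu\Big[C_1+(-X)_+-\frac{m(Y)}{32s}\Big]\Big).$$

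Let $C_2=32(C_1+1)$ and require $s\le1/C_2$. If $X\ge C_2$, then $m(Y)\ge C_2s$ and the square bracket is at most $-1$. If $X<C_2$, then $e^X(1+C_1+(-X)_+)\le C$. In both cases,
$$\mathbb E_te^{X_{t+1}}\le(1-\mu)e^X+C\mu .$$
As $X_0=0$, this gives $\mathbb Ee^{X_t}\le C$ for all $t$.

The barrier falls by $\rho/32$ per round until it is at most $1/\theta$. It then shrinks by the factor $1-\mu/32$ per round. For the stated $t$ we therefore have $b_t\le s$, and so $Y_t/s\le X_t+1$. ∎

## III. Locally Polyhedral Structure

This section allows any set of minimizers.

### A. Drift and Transient Time

We tune the algorithm so that the feedback term is rarely large enough to compete with the subgradient step.

**Lemma 4.** Let $\nu$ be below a small absolute constant, and let $\theta=144\nu\log^2(1/\nu)$. There is an absolute $C_3$ such that, on $\mathcal P$,
$$\mathbb EK(w_t)\le C_3\nu\quad\text{for all }t\ge\frac C{\theta\rho}\Big(\theta\sqrt{\Phi_0}+\log\frac1\nu\Big).$$

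*Proof.* Here $s=1/(12\log(1/\nu))$ and $\theta s\ge\nu$. With $Y$ as in Lemma 3, we have $\|d\|\le\sqrt2Y$ and $K(w)\le F(x)+\|d\|\le Y^2+\sqrt2Y$.

Consequently $(\|d\|-1/4)_+$ and $(K(w)-1)_+$ vanish when $Y\le1/6$. When $Y>1/6$, each is at most $10Y^2\le Ce^{Y/(2s)}\le C\nu e^{Y/s}$. After the time in Lemma 3, therefore,
$$\mathbb E(\|d_t\|-1/4)_++\mathbb E(K(w_t)-1)_+\le C\nu.\tag{4}$$

Let $J=\sqrt{K^2+16\nu^2}$, a 1-Lipschitz function, and let $\tilde w=w-\rho\hat g$. Comparison with the minimizer closest to $w$ gives $\mathbb E_tK(\tilde w)^2\le K(w)^2-2\rho K(w)+\rho\nu$. Hence $Z=J(\tilde w)-J(w)+\rho/2$ satisfies
$$|Z|\le2\iota,\qquad\mathbb E_tZ\le\rho\Big(\frac58-\frac{K(w)}{J(w)}\Big).$$
In particular, $\mathbb E_tZ\le-\rho/4$ when $K(w)\ge8\nu$.

Fix any $t_0$ from which (4) holds, and put $t_1=t_0+\lceil4/\rho\rceil$. Define
$$X_t=J(w_t)-\rho(t_1-t)/4,\qquad\psi(u)=16\nu\log\big(1+e^{u/(16\nu)}\big).$$
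Then $\Delta X\le Z+\rho(\|d\|-1/4)_+$. Also $0<\psi'(u)\le\min(1,e^{u/(16\nu)})$ and $0\le\psi''\le\psi'/(16\nu)$. Since $|Z|\le2\nu$ and $Z^2\le4\rho\nu$, Taylor's formula gives
$$\mathbb E_t\psi(X+Z)-\psi(X)\le\psi'(X)\,(\mathbb E_tZ+\rho/4).$$
The right side is nonpositive if $K(w)\ge8\nu$. Otherwise $J(w)\le9\nu$. In either case,
$$\mathbb E_t\Delta\psi(X)\le3\rho\,e^{-\rho(t_1-t)/(64\nu)}+\rho(\|d\|-1/4)_+ .$$

Summing over $t_0\le t<t_1$ and using (4) yields $\mathbb E\psi(X_{t_1})\le\mathbb E\psi(X_{t_0})+C\nu$. Finally,
$$K(w_{t_1})\le\psi(X_{t_1}),\qquad\psi(X_{t_0})\le\psi(0)+4\nu+(K(w_{t_0})-1)_+ .$$
Another use of (4) finishes the proof. ∎

### B. Convergence Rate

**Theorem 1.** Algorithm 1 can be tuned so that its iterates recover on $\mathcal P$ and have transient time at most $C\kappa^2Q^{2/3}\log^{5/3}Q$ on $\mathcal P$.

*Proof.* Take $\nu=c\,(Q\log^4Q)^{-1/3}$, with $\theta$ as in Lemma 4. In the original units, the error bound is
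$$C_3\nu\theta^2R=144^2C_3\,\nu^3\log^4(1/\nu)\,R,$$
which is at most $\delta$ for small enough $c$. By (2), $\Phi_0\le3\theta^{-2}$. The time in Lemma 4 is thus at most
$$\frac{C\log(1/\nu)}{\theta\rho}\le\frac{C\kappa^2}{\nu^2\log(1/\nu)}\le C\kappa^2Q^{2/3}\log^{5/3}Q .$$

The one-step estimates hold after every history. Hence Lemmas 3 and 4 also apply conditionally from any round, with the energy at that round in place of $\Phi_0$. This proves recovery. ∎

Since $K$ is convex, every time average started after the transient has the same accuracy.

### C. Lower Bound

Inside a flat set of minimizers, nothing opposes the noise. A method that travels quickly also gains speed quickly from noise, and it then overshoots the boundary of that set.

Lower bounds are stated in the original length units. Put
$$n=\lfloor\kappa^2/64\rfloor\ge\kappa^2/128,\qquad r_j=\frac\kappa2\Big(\sum_{k\le j}h_k^2\Big)^{1/2}.$$
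By the Cauchy–Schwarz inequality,
$$\sum_{k\le j}|h_k|\le r_j/4\qquad(j\le n).\tag{5}$$

**Theorem 2.** Suppose a time-invariant method satisfies $\mathbb EK(w_T)\le\delta$ on all of $\mathcal P$ at one round $T$. Then $T\ge\kappa^2Q^{2/3}/128$.

*Proof.* First take $F(w)=|w|$ and $w_0=R$, with exact subgradients. This forces $\sum_{k\le T}|h_k|\ge R-\delta\ge R/2$. Hence $r_T\ge\kappa R/(4\sqrt T)$.

Partition $[0,T]$ at the points $t_i=\min(in,T)$. Choose a block $[a,b]$ that maximizes $r_b-r_a$. Then
$$r_b-r_a\ge\frac{r_T}{\lceil T/n\rceil},\qquad r_b-r_a\ge r_{t_1},\qquad b-a\le t_1\le n .$$

Now take $F(w)=(\|w\|-r_a)_+$ on $\mathbb R^T$, with orthonormal basis $e_0,\dots,e_{T-1}$ and $w_0=0$. Use the subgradient $0$ on the closed ball of minimizers and $w/\|w\|$ outside it. In rounds $T-b\le t<T$, add the noise $\pm\frac\kappa2e_t$ with independent fair signs. This instance belongs to $\mathcal P$.

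By induction, for $t\le T-b+a$ we have $\|w_t\|=r_{(t-T+b)_+}\le r_a$ and $g_t=0$. So the true subgradients enter $w_T$ only through coefficients $h_k$ with $k<b-a$. By (5), their total contribution has norm at most $r_{t_1}/4$. The noise contributes a vector of norm exactly $r_b$. For every choice of signs, then,
$$K(w_T)\ge r_b-r_a-\frac{r_{t_1}}4\ge\frac34(r_b-r_a)\ge\frac{3\kappa R}{16\sqrt T\,\lceil T/n\rceil}.$$

If $T\le n$, the right side exceeds $R$, which is impossible. Thus $\lceil T/n\rceil\le256T/\kappa^2$, and $T^{3/2}\ge3\kappa^3Q/4096$. The claim follows. ∎

*Remark.* If accuracy is required at every $t\ge T$, the same order of bound holds for oracles whose law depends only on the query point. Append $T$ coordinates on which $F$ does not depend. The oracle puts uniform $[-1,1]$ noise in the appended coordinate that follows the last nonzero one, or in the first if all are zero. Once the final coordinate is nonzero, it puts this noise there and also switches on the main noise. The main noise is now $\pm\frac\kappa2e_I$, with $I$ uniform among $T^2$ main coordinates.

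If $h_m$ is the first nonzero coefficient, the main noise almost surely starts in round $mT$ and stays on. Its first $b$ directions are distinct with probability at least $1/2$. The proof then applies at round $mT+b$ and loses a factor of two in the error.

## IV. Unique Minimizer

A unique minimizer leaves no flat set in which to gain speed. This permits a smaller step size for the same transient time. In Sections IV-A and IV-B, the minimizer is placed at the origin and the units of Section II-A are used.

### A. Drift and Transient Time

Put $\lambda=2-\theta$. For the analysis only, define
$$p_0=0,\qquad p_{t+1}=(1-\lambda\rho)p_t-\rho\hat g_t,\qquad y=w-(d+p)/2 .$$
Substitution gives $\Delta y=\lambda\rho(w-y)$, so $y$ is a second running average. Let
$$\mathcal E=1+\Phi+V_\theta(d)+V_\lambda(p)+\frac{2+\theta/2}\lambda F(y),$$
$$P=F(x)+F(y)+\|d\|^2+\|p\|^2,\qquad\Gamma=\big(\|p\|^2+\theta\|d\|^2\big)^{1/2}.$$
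By (2),
$$1+P/2\le\mathcal E\le1+3P+\theta^2P^2.\tag{6}$$
Uniqueness enters through the bound $\|w\|\le F(x)+\|d\|\le C\mathcal E$.

**Lemma 5.** Let $\nu$ be below a small absolute constant. On $\mathcal U$ there is a function $Y$ of the state $(w,x,p)$ with $\sqrt{\mathcal E}\le Y\le\sqrt{2\mathcal E}$, $|\Delta Y|\le C\iota$, and
$$\mathbb E_t\Delta Y\le-c_0\rho\Big(\frac1Y+\min(\theta Y,1)\Big)+\frac\rho{Y^3}.$$
The constants $c_0\le1$ and $C$ do not depend on $\nu$ or $\theta$.

*Proof.* Convexity gives $\langle g,d+p\rangle\ge2(F(w)-F(y))$ and $\Delta F(y)\le\lambda\rho(F(w)-F(y))$. Combining these with Lemmas 1 and 2,
$$\begin{aligned}\mathbb E_t\Delta\mathcal E&\le\rho\left[-\tfrac\theta2\big(F(x)+F(y)\big)-2\theta\|d\|^2-\|p\|^2+4\nu\right]\\&\le-\tfrac\rho2(\Gamma^2+\theta P)+4\rho\nu .\end{aligned}$$
The same lemmas and $|\Delta F(y)|\le\iota\|d+p\|$ give $|\Delta\mathcal E|\le C\iota\sqrt{\mathcal E}$. Therefore
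$$\mathbb E_t\Delta(\mathcal E^2)\le\rho\,\mathcal E\,[-\Gamma^2-\theta P+C\nu].\tag{7}$$

Next we build a correction whose drift is negative when $\Gamma$ is small:
$$D=\tfrac12\|w\|^2+\tfrac12\|x\|^2-\|w-p\|^2+\tfrac12F(x)+\tfrac1{2\lambda}F(y).$$
Its first three terms sum to $\langle w,2p-d\rangle-\|p\|^2+\|d\|^2/2$. Since $\|\Delta w\|\le\iota+\rho\|d\|$, it follows that
$$|D|\le C\mathcal E^{3/2},\qquad|\Delta D|\le C\iota\mathcal E .$$
The terms of $D$ satisfy
$$\begin{aligned}
\mathbb E_t\Delta\tfrac12\|w\|^2&\le\rho\left[-F(w)+(1-\theta)\langle w,d\rangle+\nu+\rho\|d\|^2\right],\\
\Delta\tfrac12\|x\|^2&=\rho\left[\langle w-d,d\rangle+\tfrac\rho2\|d\|^2\right],\\
-\Delta\|w-p\|^2&\le-2\rho\,\langle w-p,(1-\theta)d+\lambda p\rangle,\\
\Delta\big[\tfrac12F(x)+\tfrac1{2\lambda}F(y)\big]&\le\rho\left[F(w)-\tfrac12F(x)-\tfrac12F(y)\right].
\end{aligned}$$
In the sum, the inner products with $w$ reduce to $\rho\langle w,\theta d-2\lambda p\rangle$. Using $\rho\le1/8$ and $2\|p\|\|d\|\le\|d\|^2/4+4\|p\|^2$, we obtain
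$$\mathbb E_t\Delta D\le\rho\left[-P/2+9\Gamma^2+5\|w\|\Gamma+\nu\right]\le\rho\left[-P/2+C\mathcal E\Gamma+\nu\right].\tag{8}$$

Set $\Psi=\mathcal E^2+\varepsilon D$. For a small absolute $\varepsilon>0$, we have $\mathcal E^2/2\le\Psi\le2\mathcal E^2$. Combining (7) and (8) and completing the square in $\Gamma$ gives
$$\mathbb E_t\Delta\Psi\le\rho\left[-\theta P\mathcal E-\varepsilon P/2+C(\nu+\varepsilon^2)\mathcal E\right].$$
By (6), $\mathcal E-1\le3(P+\theta P\mathcal E)$, so $\theta P\mathcal E/2+\varepsilon P/2\ge\varepsilon(\mathcal E-1)/6$. Fix $\varepsilon$ small enough and require $\nu\le\varepsilon^2$. Then
$$\mathbb E_t\Delta\Psi\le-c\rho\,\mathcal E(1+\theta P)+\rho .$$
One of the three terms on the right of (6) is at least $\mathcal E/3$. In each case, $1+\theta P\ge c\big(1+\min(\theta\mathcal E,\sqrt{\mathcal E})\big)$.

Take $Y=(2\Psi)^{1/4}$. Concavity gives $\mathbb E_t\Delta Y\le\mathbb E_t\Delta\Psi/(2Y^3)$, which is the stated drift bound. Also $|\Delta Y|\le2|\Delta\Psi|/Y^3\le C\iota$. ∎

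**Lemma 6.** Fix $\nu$ to be a sufficiently small absolute constant, and let $Y$ be as in Lemma 5. There is an absolute $C_4\ge1$ such that, on $\mathcal U$,
$$\mathbb E\|w_t\|\le C_4\quad\text{for all }t\ge\frac C{\theta\rho}(\theta Y_0+\log Y_0).$$

*Proof.* Fix a final round $t_1$, and let $\tau_t=c_0\rho(t_1-t)/8$. Define
$$\psi(u,\tau)=6\log u-2\log(u^2+\tau)+\theta u,\qquad W_t=e^{\psi(Y_t,\tau_t)}.$$
Put $q=1/Y+\theta$ and $b=1/Y+\min(\theta Y,1)$. Since $Y\ge1$, we have $q\le b$ and $qb\ge\theta$. For all $\tau\ge0$,
$$q\le\partial_u\psi(Y,\tau)\le6q,\qquad|\partial_u^2\psi(u,\tau)|\le C/u^2 .$$

For small $\nu$ we have $|\Delta Y|\le1/2$. Replacing $\tau_t$ by $\tau_{t+1}$ raises $\psi(Y,\cdot)$ by at most $c_0\rho/(4Y^2)$. Hence $Z=\log(W_{t+1}/W_t)$ satisfies $|Z|\le C\iota q\le1$ and
$$\mathbb E_tZ\le-c_0\rho qb+6\rho q/Y^3+(C\nu+c_0/4)\rho q^2 .$$
Using $e^Z\le1+Z+Z^2$ and taking $\nu$ small,
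$$\mathbb E_te^Z\le1-c_0\rho qb/2+6\rho q/Y^3 .$$

If $Y^2\ge24/c_0$, the last term is at most $c_0\rho qb/4$. Otherwise $W_t\le C/(1+\tau_t)^2$. Thus
$$\mathbb E_tW_{t+1}\le(1-c_0\theta\rho/4)W_t+\frac{C\rho}{(1+\tau_t)^2}.$$
The final terms sum to at most $C$ over $t<t_1$. Since $W_0\le Y_0^2e^{\theta Y_0}$ and $\|w_{t_1}\|\le CY_{t_1}^2\le CW_{t_1}$,
$$\mathbb E\|w_{t_1}\|\le C\big(1+Y_0^2e^{\theta Y_0-c_0\theta\rho t_1/4}\big).\qquad∎$$

### B. Convergence Rate

**Theorem 3.** Algorithm 1 can be tuned so that its iterates recover on $\mathcal U$ and have transient time at most $C\kappa^2Q^{1/2}\log Q$ on $\mathcal U$.

*Proof.* Take $\nu$ as in Lemma 6 and $\theta=(C_4Q)^{-1/2}$. In the original units, the error bound is $C_4\theta^2R=\delta$. By (6), $Y_0\le C/\theta$, and Lemma 6 gives the stated time. Applying that lemma conditionally from any round proves recovery. ∎

### C. Lower Bound

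We use two functions that the method cannot distinguish until it comes close to their minimizers. For $w=(u,\eta)\in\mathbb R^{N-1}\times\mathbb R$, let
$$F_\pm(u,\eta)=\max\{2\|u\|,\ \|(u,\eta\mp2\delta)\|\}.$$
These functions are 2-Lipschitz, with unique minimizers $(0,\pm2\delta)$. They satisfy Assumption 1 from any start $(u_0,0)$ with $\|u_0\|\le R/2$. Their distance functions obey $K_++K_-\ge4\delta$.

On the set $\mathcal Z=\{(u,0):\|u\|\ge2\delta\}$, both functions have gradient $(2u/\|u\|,0)$. Give them the same additive noise. If $w_0,\dots,w_{T-1}$ always lie in $\mathcal Z$, then $\hat w_T$ has the same law under both. Its expected error is then at least $2\delta$ for one of them.

**Lemma 7.** Suppose some output rule for a time-invariant method has transient time $T$ on $\mathcal U$. Then:

(i) $S_t:=\sum_{k\le t}h_k>R/8$ for some $t<T$;

(ii) $\sum_{k\le n}|h_k|\le\delta$.

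*Proof.* For (i), take $u\in\mathbb R$, $u_0=R/2$ and exact gradients. If (i) fails, induction gives $u_t=R/2-2S_t\ge2\delta$ and $w_t\in\mathcal Z$ for all $t<T$. This is a contradiction.

If (ii) fails, let $m\le n$ be the first index with $\sum_{k\le m}|h_k|>\delta$. Take $u\in\mathbb R^{T+1}$, with orthonormal basis $e_0,\dots,e_T$ and $u_0=4\delta e_T$. In each round $t<T$, add the noise $\pm\frac\kappa2e_t$ with an independent fair sign.

Let $t<T$, and suppose all earlier iterates lie in $\mathcal Z$. Then $\eta_t=0$, and the answer in each round $j<t$ lies in the span of $e_T,e_0,\dots,e_j$.

- If $t<m$, the $e_T$-coordinate of $u_t$ is at least $4\delta-2\delta$.
- If $t\ge m$, project $u_t$ onto the span of $e_{t-m},\dots,e_{t-1}$. Only the last $m$ answers contribute, so (5) gives
$$\|u_t\|\ge r_m-2\sum_{k\le m}|h_k|\ge2\sum_{k\le m}|h_k|>2\delta .$$

So $w_t\in\mathcal Z$ for all $t<T$, again a contradiction. ∎

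For $h_k\equiv\alpha$, Lemma 7 gives $T>nQ/8\ge\kappa^2Q/1024$. Hence no averaging or other post-processing of the constant step iteration improves the exponent of [1].

**Lemma 8.** Suppose the method is regular and some output rule recovers on $\mathcal U$. Then $H$ is analytic in the open unit disk and takes no value in $(-\infty,-\delta]$ there.

*Proof.* Write $H=B/A$, where $A=\sum A_j\zeta^j$ and $B=\sum B_j\zeta^j$ are coprime real polynomials of degree at most $m$, and $A(0)=1$.

Suppose first that $H(\zeta_0)=-a$ with $|\zeta_0|=1$ and $a\ge\delta$. We steer the method onto a circular orbit in $\mathcal Z$. Take $u\in\mathbb C\cong\mathbb R^2$ and $u_0=0$. For a large integer $M$, define
$$\chi_t=\frac{2\zeta_0^{-t}}{A(\zeta_0)}\min(1,t_+/M),\qquad v_t=\sum_jA_j\chi_{t-j}.$$
Uniformly in $t\ge0$, we have $v_t=2\zeta_0^{-t}\min(1,t/M)+O(1/M)$. Choose $M$ so that $|v_t|\le3$.

If the answers are $(v_t,0)$, comparison of generating functions in (1) gives $u_t=-\sum_jB_j\chi_{t-j}$. For $t\ge t_0:=M+m$, this means
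$$u_t=2a\zeta_0^{-t},\qquad v_t=2\zeta_0^{-t}.$$
From round $t_0$ on, $(v_t,0)$ is thus the exact gradient of both $F_+$ and $F_-$.

Before round $t_0$, let the oracle return $(v_t,0)$ or $2g_t-(v_t,0)$ with equal probability, where $g_t$ is a subgradient. Afterwards let it be exact. It is unbiased, and its answers have norm at most $7\le\kappa$. Under either function, the history $(v_t,0)_{t<t_0}$ has positive probability. Given that history, the two output sequences are identical and deterministic. Recovery would give $\limsup(K_++K_-)(\hat w_t)\le2\delta$, which is impossible.

It follows that $A+\gamma B$ has no zero on the unit circle for $0<\gamma\le1/\delta$. By the argument principle, its number of zeros in the disk is constant over this range of $\gamma$.

On $\gamma w^2/2$ with $w_0=1$, the iterates have generating function
$$\frac{A(\zeta)}{(1-\zeta)(A(\zeta)+\gamma B(\zeta))}.$$
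Regularity and coprimality show that the number of zeros is zero. Letting $\gamma\to0$, Hurwitz's theorem shows that $A$ has no zero in the open disk either. Finally, $H(\zeta)=-a\le-\delta$ would make $\zeta$ a zero of $A+B/a$. ∎

We use the Herglotz representation [20] in the following form. If $f$ is analytic in the unit disk, $\operatorname{Re}f>0$ and $f(0)=1$, then there is a probability measure $\sigma$ on the unit circle with
$$\frac{1+f(\zeta)}2=\int\frac{d\sigma(\omega)}{1-\omega\zeta}.$$

**Theorem 4.** Suppose a regular time-invariant method has an output rule that recovers on $\mathcal U$ and has transient time $T$ on $\mathcal U$. Then
$$T\ge\frac n5\Big(\sqrt{Q/48}-10-10\log n\Big),\qquad n=\lfloor\kappa^2/64\rfloor.$$
In particular, $T\ge c\kappa^2Q^{1/2}$ whenever $Q\ge C\log^2\kappa$.

*Proof.* By Lemma 8, $f=\sqrt{1+H/\delta}=1+\sum_{j\ge1}f_j\zeta^j$ has positive real part. Let $\sigma$ be its Herglotz measure, so that $f_j=2\int\omega^jd\sigma$. Lemma 7(ii) and the binomial series give
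$$\sum_{j=1}^n|f_j|\le\sum_{i\ge1}\left|\binom{1/2}i\right|=1 .$$
For any $|\xi|=1$, expanding the square therefore yields
$$\int\frac1n\Big|\sum_{j=0}^{n-1}(\omega/\xi)^j\Big|^2d\sigma(\omega)\le2 .$$
The integrand is at least $4n/\pi^2$ on the arc of length $2\pi/n$ centered at $\xi$. Every such arc thus has mass at most $5/n$.

Let $\beta(\xi,\omega)=\min(T,2/|\xi-\omega|)$. Cover the circle by arcs of that length centered at $\xi e^{2\pi ij/n}$, for $|j|\le n/2$. On the arc with index $j\ne0$, we have $\beta\le n/|j|$. Hence, for every $\xi$,
$$\int\beta(\xi,\omega)\,d\sigma(\omega)\le\Lambda:=5T/n+10(1+\log n).\tag{9}$$

Let $\Sigma_k$ denote the sum of all monomials of degree $k$ in its arguments. Since $H=\delta(f+1)(f-1)$, the coefficient of $\zeta^t$ in $H/(1-\zeta)$ is
$$S_t=4\delta\iint\omega'\,\Sigma_{t-1}(1,\omega,\omega')\,d\sigma(\omega)\,d\sigma(\omega').\tag{10}$$

Take $1\le t<T$ and points $\xi_1,\xi_2,\xi_3$ on the circle, and write $\beta_{ij}=\beta(\xi_i,\xi_j)$. Summing a geometric series gives $|\Sigma_t(\xi_i,\xi_j)|\le\beta_{ij}$. We claim that
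$$|\Sigma_{t-1}(\xi_1,\xi_2,\xi_3)|\le\tfrac12(\beta_{12}\beta_{13}+\beta_{12}\beta_{23}+\beta_{13}\beta_{23}).$$
If all $\beta_{ij}=T$, this follows by counting the $t(t+1)/2$ monomials. Otherwise, by symmetry, we may assume $\beta_{12}=2/|\xi_1-\xi_2|$. The claim then follows from
$$(\xi_1-\xi_2)\Sigma_{t-1}(\xi_1,\xi_2,\xi_3)=\Sigma_t(\xi_1,\xi_3)-\Sigma_t(\xi_2,\xi_3).$$

Apply the claim in (10). By (9), each of the three products integrates to at most $\Lambda^2$, so $|S_t|\le6\delta\Lambda^2$. Lemma 7(i) now gives $\Lambda^2>Q/48$, which proves the theorem. ∎

## V. Conclusion

The $O(1/T)$ rate of [1] is the limit for a constant step size under any output rule, but other time-invariant methods go further. On unconstrained locally polyhedral problems, the optimal exponent for their iterates is $3/2$. With a unique minimizer it is $2$, among regular methods that recover, under any output rule. In both cases the bounds on the transient time match up to powers of $\log Q$, including the factor $\kappa^2$; the second case requires $Q\ge C\log^2\kappa$. Unlike the step size in [1], the faster tunings use $L$ and $R$.

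Three questions remain open: whether the logarithms are necessary, whether Theorem 4 holds without regularity and recovery, and whether post-processing can beat the exponent $3/2$ when the minimizer is not unique.
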